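\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\begin{document}

\begin{center}
{\large\bf Finite Reduction of Convex Separable Quadratic Optimization Problems to Single-Constraint Subproblems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent{\bf Abstract:}
Dual coordinate ascent replaces a convex separable quadratic program with $n$ variables and $m$ quadratic constraints by an infinite sequence of single-constraint subproblems. We ask whether finitely many such subproblems can give the exact solution. They can, but only if they are large. For quadratic terms in general position and $m\le 2n/3$, some subproblem must have at least $2^{m-1}\binom nm$ variables, however many are solved, while one subproblem of twice that size suffices. For arbitrary quadratic terms, the required size is the number of sign patterns of the Hessian of the Lagrangian, up to a factor depending only on $m$. The key step needs no separability: for every fixed choice of the quadratic terms with $m<n$, and generic linear terms, the Galois group of the KKT equations is the full symmetric group.\par}

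\section{Introduction}\label{sec1}
We study the exact solvability of the problem
\begin{align*}
\min_{y\in\R^n}\ f(y)&=y^T\Delta y+\alpha^Ty\\
\text{s.t. }\ g_i(y)&=y^T\Theta_iy+\beta_i^Ty+\sigma_i\le0,\quad i=1,\dots,m,\tag{SQPQC}\label{P}\\
y&\in[l,u],
\end{align*}
with $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ and $\Theta_i=\operatorname{diag}(\theta_i^1,\dots,\theta_i^n)$. We keep the two standing conditions of Li, Wu, Lu, Deng and Fang \cite{LWLDF}:
\begin{itemize}
\item Assumption 1: all $\delta_j$ are positive and all $\theta_i^j$ are nonnegative.
\item Assumption 2: some point of $(l,u)$ satisfies all $m$ constraints strictly.
\end{itemize}
We call $\Delta,\Theta_1,\dots,\Theta_m$ the \emph{curvatures} and $p=(\alpha,B,\sigma)$ the \emph{linear data}, where $B$ is the matrix with rows $\beta_i^T$. The optimal solution is denoted by $y^*$.

The case $m=1$, called (SQPQC1), comes down to one monotone equation in the multiplier. The method of \cite{LWLDF} solves one such subproblem per iteration and is proved to reach the optimum in the limit. It is natural to ask whether the limit can be avoided. Can finitely many single-constraint subproblems, chosen as cleverly as we like, produce $y^*$ exactly?

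To make this precise, define an \emph{$N$-method} to be a program with finitely many real constants that performs exact arithmetic operations and comparisons and may call a solver for (SQPQC1). The solver accepts any instance with at most $N$ variables that satisfies Assumptions 1 and 2. It returns the exact optimal solution, and the multiplier if that is unique. The data of a call may be any numbers computed so far, and there is no bound on the number of steps or calls. The method of \cite{LWLDF}, with exactly solved subproblems, is an $n$-method. For fixed curvatures and box, let $N^*$ be the least $N$ such that some $N$-method stops with output $y^*$ for all linear data satisfying Assumption 2.

Finite methods are well understood for linear constraints, where $y^*$ is piecewise rational in the data. Megiddo and Tamir \cite{MT} obtained linear time for fixed $m$, and Cui, Li and Miao \cite{CLM} recently proved a Tardos-type bound. With quadratic constraints, the known finite reductions lead to eigenvalue problems. These have order $2n$ for the trust-region problem \cite{AINT} and order $O(n^2)$ for two constraints \cite{SNTI}. We know of no earlier lower bound on the size of the subproblems in such reductions.

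The closest result is due to Nie and Ranestad \cite{NR}. They showed that the KKT equations of a generic dense quadratic program with $m$ active quadratic constraints have $2^m\binom nm$ complex solutions. A count alone cannot answer our question. For example, $m$ unrelated single-constraint problems with $n/m$ variables each have $(2n/m)^m$ complex KKT points in total, yet $m$ small calls solve them. What matters is the Galois group. Galois groups were used by Bajaj \cite{Bajaj} to exclude formulas in radicals for geometric optimization problems, and by Bannister et al.\ \cite{BDEG} to exclude bounded-degree root finding in graph drawing. We follow Harris \cite{Harris} in identifying a symmetric group through double transitivity and a transposition. General theorems such as that of Esterov \cite{Esterov} concern equations with independent generic coefficients. They do not apply here, because the KKT equations share coefficients and the curvatures are fixed arbitrarily.

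We prove that the Galois group is the full symmetric group for \emph{every} choice of curvatures, diagonal or not, when $m<n$. We also prove that a convex single-constraint problem with $e$ variables can generate any real field extension of degree $e$. Together these results determine $N^*$ within a factor of two. In the separable case the answer has a combinatorial form. Let $R$ be the number of vectors in $\{+,-\}^n$ that occur as the signs of the diagonal of $\Delta+\sum_i\lambda_i\Theta_i$ for $\lambda\in\R^m$. Apart from cases of algebraic degree at most four,
\[
R/2\le N^*\le 4^mR,
\]
and for curvatures in general position with $m\le 2n/3$,
\[
2^{m-1}\binom nm\le N^*\le 2^m\binom nm .
\]
The upper bounds need one call. The lower bounds allow any finite number of calls and hold for almost all instances in an open set.

Sect.~\ref{sec2} describes what one subproblem can compute. Sect.~\ref{sec3} treats multiple constraints and ends with the main theorem. Examples follow in Sect.~\ref{sec4}, and Sect.~\ref{sec5} concludes.

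\section{Subproblems with a single separable convex quadratic constraint}\label{sec2}
Subsection~\ref{2.1} recalls standard facts, which bound the algebraic degree of the output of a subproblem. Subsection~\ref{2.2} proves a converse for (SQPQC1).

\subsection{Known results on the KKT equations}\label{2.1}
Here and in Subsection~\ref{3.1}, $\Delta$ may be any real symmetric positive definite matrix and the $\Theta_i$ any real symmetric matrices. Let $m\le n$. The linear data range over $\C^M$, where $M=n+mn+m$, and ``generic'' means outside a proper algebraic subset. Put $z=(y,\lambda)$ and
\[
A(\lambda)=\Delta+\sum_{i=1}^m\lambda_i\Theta_i,\qquad
L(z;p)=y^TA(\lambda)y+\alpha^Ty+\lambda^TBy+\sigma^T\lambda .
\]
When all $m$ constraints and no bounds are active, the KKT equations are $\nabla_zL=0$, that is,
\begin{equation}\label{K}
2A(\lambda)y+\alpha+B^T\lambda=0,\qquad g_i(y)=0,\quad i=1,\dots,m.\tag{EKKT}
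\end{equation}
Their Jacobian matrix is
\[
H(z)=\begin{pmatrix}2A(\lambda)&G^T\\G&0\end{pmatrix},
\quad\text{where $G$ has rows }(2\Theta_iy+\beta_i)^T.
\]
A solution is \emph{nonsingular} if $H(z)$ is. This holds if $A(\lambda)$ is positive definite and $G$ is real of rank $m$.

Let $I$ be the set of complex pairs $(z,p)$ satisfying \eqref{K}, and let $\pi(z,p)=p$. The equations express $(\alpha,\sigma)$ through $(z,B)$. Thus $I\cong\C^M$ with coordinates $(z,B)$, and the Jacobian determinant of $\pi$ is $\pm\det H$.

\begin{proposition}[cf.\ \cite{NR}]\label{count}
There are an integer $d\ge1$ and a nonzero polynomial $h(p)$ such that $\pi$ is a finite unramified covering with $d$ sheets over $\{h\ne0\}$. For every $p$, system \eqref{K} has at most $d$ nonsingular solutions. Moreover, $d\le2^m\binom nm$.
\end{proposition}
\begin{proof}
The first claim holds for any polynomial map $\C^M\to\C^M$ whose Jacobian determinant is not identically zero. Nonsingular solutions persist under perturbation of $p$, which gives the second. The system has $n$ equations of bidegree at most $(1,1)$ in $(y,\lambda)$ and $m$ of bidegree at most $(2,0)$. By the bihomogeneous B\'ezout bound, $d$ is at most the coefficient of $s^nt^m$ in $(s+t)^n(2s)^m$.
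\end{proof}

Loops in $\{h\ne0\}$ permute the $d$ solutions. The resulting \emph{monodromy group} is transitive because $I$ is irreducible, and it does not depend on the choice of $h$.

\begin{proposition}[{\cite[Sect.~I]{Harris}}]\label{harris}
The monodromy group equals the Galois group of \eqref{K} over the field of complex rational functions of $p$.
\end{proposition}

We use this as follows. Let $K_0\subset\C$ be a field containing the curvatures, and let the coordinates of $p$ be algebraically independent over $K_0$. Then $K_0(p)$ is a rational function field, and $p$ avoids every proper algebraic subset defined over $K_0$. Extending the constants can only shrink a Galois group. Hence \eqref{K} has $d$ solutions, and their Galois group over $K_0(p)$ contains the monodromy group.

\begin{proposition}\label{call}
Let $x^*$ minimize a strongly convex quadratic function of $N$ variables subject to $k$ convex quadratic constraints and any number of linear constraints. Suppose that KKT multipliers exist and that the data lie in a field $K$. Then
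\[
[K(x^*):K]\le D(N,k):=\max_{0\le s\le k}2^s\binom Ns .
\]
In particular, the degree is at most $2N$ for \textup{(SQPQC1)}.
\end{proposition}
\begin{proof}
Restrict the problem to the affine subspace cut out by the active linear constraints, using real coordinates defined over $K$. There the negative gradient of the objective is a nonnegative combination of gradients of active quadratic constraints. By Carath\'eodory's theorem, these gradients can be chosen linearly independent. So $x^*$ and its multipliers form a nonsingular solution of the system \eqref{K} of the chosen constraints on this subspace. Every automorphism of $\C$ over $K$ maps it to a nonsingular solution. Proposition~\ref{count} therefore bounds the number of its conjugates.
\end{proof}

The multipliers form a polyhedron defined over $K(x^*)$. A unique multiplier therefore lies in $K(x^*)$, and returning it does not enlarge the field.

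\subsection{The expressive power of problem (SQPQC1)}\label{2.2}
For positive vectors $c,s\in\R^e$, consider
\begin{equation}\label{T}
\min\Big\{\sum_{j=1}^ec_j(s_jx_j^2-2x_j)\ :\ \sum_{j=1}^ec_jx_j^2\le1,\ \ |x_j|\le1+1/c_j\ \text{ for all }j\Big\}.
\end{equation}
This instance of (SQPQC1) satisfies Assumptions 1 and 2, and its bounds are redundant. If $\rho>0$ solves
\begin{equation}\label{secular}
\sum_{j=1}^e\frac{c_j}{(\rho+s_j)^2}=1,
\end{equation}
then the KKT conditions show that its optimal solution is $x_j^*=1/(\rho+s_j)$. Rewriting a polynomial equation by partial fractions is a familiar device, see for instance \cite{Fiedler}. The issue here is that convexity requires positive $c_j$, $s_j$ and $\rho$.

\begin{proposition}\label{universal}
Let $K\subset E\subset\R$ be fields with $[E:K]=e<\infty$. There are positive $c,s\in K^e$ such that the coordinates of the optimal solution of \eqref{T} form a basis of $E$ over $K$.
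\end{proposition}
\begin{proof}
The real algebra $V=E\otimes_K\R$ has dimension $e$ and is a product $V_0\times\dots\times V_r$ of copies of $\R$ and $\C$. Let $V_0=\R$ be the factor given by the inclusion $E\subset\R$. For small $\varepsilon>0$, define $\zeta\in V$ and a list of nodes as follows.
\begin{itemize}
\item If $V_k=\R$, put $\zeta_k=-k+\varepsilon$ and take the node $k+\varepsilon$.
\item If $V_k=\C$, put $\zeta_k=-k+\mathrm i\varepsilon$ and take the two nodes $k\pm2\varepsilon$.
\end{itemize}
This gives distinct positive nodes $s_1,\dots,s_e$. If $s_j$ belongs to $V_k$, then the $k$th component of $\varepsilon^2(\zeta+s_j)^{-2}$ is $1/4$ in the real case and $(3\mp4\mathrm i)/25$ in the complex case. Its other components are $O(\varepsilon^2)$. As $\varepsilon\to0$, these $e$ vectors converge to a basis of $V$ in which every coordinate of the unit element is $4$ or $25/6$.

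Being a basis in which $1$ has positive coordinates is an open condition. It therefore holds for the vectors $(\zeta+s_j)^{-2}$ for some small rational $\varepsilon$, which we fix. Since $K$ is dense in $\R$, $E$ is dense in $V$. So the condition still holds with $\zeta$ replaced by a nearby $\rho\in E$, and we may assume $\rho>0$ because $\zeta_0>0$.

The elements $(\rho+s_j)^{-2}\in E$ form an $\R$-basis of $V$, hence a $K$-basis of $E$. The coordinates $c_j$ of $1$ therefore lie in $K$. They are positive and satisfy \eqref{secular}. Also $K(\rho)=E$, because $K(\rho)$ contains this basis. Finally, a nontrivial $K$-linear relation among the $x_j^*=1/(\rho+s_j)$ would give a nonzero polynomial of degree less than $e$ vanishing at $\rho$, which is impossible.
\end{proof}

\section{Problems with multiple separable convex quadratic constraints}\label{sec3}
We first determine the Galois group of \eqref{K}, then estimate $d$ for diagonal curvatures, and finally bound $N^*$.

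\subsection{The Galois group of the KKT equations}\label{3.1}
Let $1\le m<n$. The next two propositions use the condition
\begin{equation}\label{NP}
\text{some $\Theta_i$ is not a scalar multiple of $\Delta$.}\tag{C}
\end{equation}
For $w=(\xi,\eta)\in\C^n\times\C^m$, write
\[
\kappa(w)=\sum_{i=1}^m\eta_i\,\xi^T\Theta_i\xi .
\]
This is the cubic part of $L$ evaluated at $w$.

\begin{proposition}\label{double}
Under \eqref{NP}, the monodromy group is transitive on ordered pairs of distinct solutions. For generic $p$, distinct solutions differ in every coordinate $y_j$ and in the value of $f$.
\end{proposition}
\begin{proof}
We use the midpoint identity known from the quadratic case of the Jacobian conjecture \cite{BCW}. Write two distinct solutions as $\bar z\pm w$, with $\bar z=(\bar y,\bar\lambda)$ and $w=(\xi,\eta)\ne0$. Since $\nabla_zL$ is quadratic,
\[
\nabla_zL(\bar z+w)-\nabla_zL(\bar z-w)=2H(\bar z)w .
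\]
Use the value $\bar G$ of $G$ at $\bar z$ as a coordinate in place of $B$. Data $p$ together with an ordered pair of distinct solutions then correspond bijectively to triples $(\bar z,w,\bar G)$ with $w\ne0$ and
\begin{equation}\label{kernel}
2A(\bar\lambda)\xi+\bar G^T\eta=0,\qquad\bar G\xi=0 .
\end{equation}

We claim that $\xi\ne0$ and $\eta\ne0$ when $p$ is generic. Both solutions are then nonsingular. If $\xi=0$, then $G=\bar G$ at both solutions and $G^T\eta=0$, so they would be singular. If $\eta=0$, then $A(\bar\lambda)\xi=0$, so $\bar\lambda$ lies in the proper algebraic set $\{\det A=0\}$. Nonsingularity also gives $\dim\ker A(\bar\lambda)\le m$, since this kernel meets $\ker G$ trivially. Counting the parameters $\bar y,\bar\lambda,\xi,\bar G$, such triples form a set of dimension at most
\[
n+(m-1)+m+m(n-1)=M-1 .
\]
They do not occur over generic $p$.

Let $W$ be the set of solutions of \eqref{kernel} with $\xi\ne0$ and $\eta\ne0$. For such $\xi,\eta$, the linear map $\bar G\mapsto(\bar G^T\eta,\bar G\xi)$ has the hyperplane $\{(a,b):\xi^Ta=\eta^Tb\}$ as its image. So \eqref{kernel} is solvable for $\bar G$ exactly when
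\[
q(\bar\lambda,\xi):=\xi^TA(\bar\lambda)\xi=0 .
\]
Thus $W$ is a bundle of affine spaces of dimension $(m-1)(n-1)$ over the set $\{(\bar z,w):q=0,\ \xi\ne0,\ \eta\ne0\}$.

The polynomial $q$ is irreducible over $\C$. Indeed, it has degree one in $\bar\lambda$, so a factorization would give a nonconstant common factor of $\xi^T\Delta\xi$ and all $\xi^T\Theta_i\xi$. For $n\ge3$ the form $\xi^T\Delta\xi$ is irreducible. For $n=2$ it is a product of two nonproportional conjugate linear forms, and a real form divisible by one is divisible by both. In either case a common factor contradicts \eqref{NP}.

Hence $W$ is irreducible, of dimension $2(n+m)-1+(m-1)(n-1)=M$. Over generic $p$, the pairs of distinct solutions form a Zariski open subset of $W$. This set is connected, which proves transitivity on pairs.

The cubic $\tau\mapsto L(\bar z+\tau w)$ has leading coefficient $\kappa(w)$ and critical points $\pm1$. Since $L=f$ at a solution, the two values of $f$ differ by $4\kappa(w)$. Neither $\xi_j$ nor $\kappa(w)$ is divisible by $q$, because they are nonzero and do not involve $\bar\lambda$. Their zero sets in $W$ have dimension less than $M$ and do not occur over generic $p$.
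\end{proof}

To obtain a transposition, we let two solutions collide. The difficulty is to rule out that other solutions collide or escape to infinity at the same time. We do so by showing that the normal vector to the collision locus determines the colliding point.

\begin{proposition}\label{transp}
Under \eqref{NP}, the monodromy group contains a transposition.
\end{proposition}
\begin{proof}
\emph{Step 1: a fold point.} Say $\Theta_1$ is not a multiple of $\Delta$. The form $\xi^T\Delta\xi$ is squarefree, so there is $\xi\in\C^n$ with $\xi^T\Delta\xi=0\ne\xi^T\Theta_1\xi$. The bilinear form $\Delta$ is nondegenerate on $\xi^\perp/\C\xi$, where $\perp$ refers to $\Delta$. This space has dimension $n-2\ge m-1$. So we can choose $b_2,\dots,b_m\in\xi^\perp$ with nonsingular Gram matrix.

Put $b_1=-2\xi$, and take the point of $I$ at which $z=0$ and $B=G$ has rows $(\Delta b_i)^T$. Then $G\Delta^{-1}G^T$ is the Gram matrix of $b_1,\dots,b_m$ and has corank one. Hence $H$ has corank one. Its kernel is spanned by $w=(\xi,\eta)$ with $\eta=(1,0,\dots,0)^T$, and $\kappa(w)\ne0$.

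The adjugate of $H$ is a nonzero multiple of $ww^T$. The derivative of $\det H$ along the kernel of $d\pi$ is therefore a nonzero multiple of $w^T(\partial_wH)w=6\kappa(w)\neq0$. So $\pi$ has a fold: in suitable local holomorphic coordinates it is $(s,x)\mapsto(s^2,x)$. The nearby singular points also have corank one and $\kappa(w)\ne0$, and their images form a smooth piece of hypersurface $Z\subset\{h=0\}$. Choose one of them, $(z_0,p_0)$, such that $\{h=0\}$ coincides with $Z$ near $p_0$.

\emph{Step 2: the normal vector.} Identify $p$ with a matrix, and define two more matrices, by
\[
p=\begin{pmatrix}0&\alpha^T\\\sigma&B\end{pmatrix},\quad
X(z)=\begin{pmatrix}1&y^T\\\lambda&\lambda y^T\end{pmatrix},\quad
Y(z,w)=\begin{pmatrix}0&\xi^T\\\eta&\eta y^T+\lambda\xi^T\end{pmatrix}.
\]
With the entrywise bilinear pairing, $L=y^TA(\lambda)y+\langle X(z),p\rangle$. A tangent vector $(\dot z,\dot p)$ to $I$ satisfies
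\[
H\dot z+(\dot\alpha+\dot B^T\lambda,\ \dot\sigma+\dot By)=0 .
\]
Multiplying by $w^T$ shows that, at any point of $I$,
\begin{equation}\label{normal}
Hw=0\quad\Longrightarrow\quad Y(z,w)\text{ annihilates the image of }d\pi .
\end{equation}
At a fold point this image is the tangent space of $Z$. So every matrix with zero upper left entry that annihilates this tangent space is a multiple of $Y(z,w)$. Since $\kappa(w)\ne0$ forces $\xi\ne0$ and $\eta\ne0$, the matrix $Y(z,w)$ has rank two. In contrast, $X(z)$ always has rank one.

\emph{Step 3: no solution escapes to infinity.} Take local coordinates $p=p(t,x)$ centered at $p_0$ with $Z=\{t=0\}$, and consider the permutation induced by a small loop around $Z$. A cycle of length $e$ gives a solution $z(s,x)$ for the data $p(s^e,x)$, holomorphic for small $s\ne0$. It is meromorphic along $s=0$, because finiteness of $\pi$ over $\{h\ne0\}$ makes a power of $h$ times $z$ locally bounded.

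Suppose that $X(z(s,x))=s^{-k}X_0(x)+O(s^{-k+1})$ with $k\ge1$ and $X_0\not\equiv0$. Then $X_0(x)$ has rank at most one and zero upper left entry. Let $\varphi(s,x)$ be the value of $L$ along this solution. Since $\nabla_zL=0$, we have $d\varphi=\langle X,dp\rangle$. Thus $\partial_s\varphi$, and with it $\partial_{x_i}\partial_s\varphi$, has a pole of order at most $k$. On the other hand,
\[
\partial_s\partial_{x_i}\varphi=-k\,s^{-k-1}\langle X_0(x),\partial_{x_i}p(0,x)\rangle+O(s^{-k}).
\]
So $X_0(x)$ annihilates the tangent space of $Z$. By Step 2 it is a multiple of a matrix of rank two, and therefore it is zero. This contradiction shows that $z(s,x)$ is holomorphic at $s=0$.

\emph{Step 4: no second collision.} Suppose that $e\ge2$, and put $z'=z(0,0)$. Distinct solutions converge to $z'$, so $H(z')w'=0$ for some $w'\ne0$. The map $x\mapsto(z(0,x),p(0,x))$ lifts $Z$ to $I$. Hence the image of $d\pi$ at $(z',p_0)$ contains the tangent space of $Z$.

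Let $w=(\xi,\eta)$ span $\ker H(z_0)$. By \eqref{normal} and Step 2, we may scale $w'$ so that $Y(z',w')=Y(z_0,w)$. Comparing blocks gives $w'=w$ and
\[
\eta(y'-y_0)^T+(\lambda'-\lambda_0)\xi^T=0 ,
\]
where $z'=(y',\lambda')$ and $z_0=(y_0,\lambda_0)$. Thus $y'-y_0=c\xi$ and $\lambda'-\lambda_0=-c\eta$ for a scalar $c$. Using $w^THw=2\xi^TA(\lambda)\xi+2\eta^TG\xi$, we obtain
\[
0=w^T\big(H(z')-H(z_0)\big)w=-2c\,\kappa(w)+4c\,\kappa(w)=2c\,\kappa(w).
\]
So $c=0$ and $z'=z_0$. Every nontrivial cycle thus consists of solutions converging to the fold point. Exactly two solutions do so, and the loop exchanges them.
\end{proof}

\begin{theorem}\label{galois}
Let $1\le m<n$, let $\Delta$ be real symmetric positive definite, and let $\Theta_1,\dots,\Theta_m$ be real symmetric. Then the monodromy group of \eqref{K} is the full symmetric group $\Sym_d$. If \eqref{NP} fails, then $d\le2$.
\end{theorem}
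\begin{proof}
Under \eqref{NP}, Propositions~\ref{double} and~\ref{transp} show that the group contains every transposition.

Suppose that \eqref{NP} fails. If all $\Theta_i$ vanish, the system is linear and $d=1$. Otherwise let $\Theta_1\ne0$. Subtracting multiples of $g_1$ makes $f,g_2,\dots,g_m$ affine and only changes the coordinates $\lambda$. For generic $p$, the subspace $g_2=\dots=g_m=0$ has complex coordinates in which $g_1=x^Tx-\rho$ and $f=b^Tx+\text{const}$, with $\rho\ne0$ and $b\ne0$. The equations $2\lambda_1x=-b$ and $4\rho\lambda_1^2=b^Tb$ have at most two solutions, and each determines the other multipliers. A transitive group on at most two points is symmetric.
\end{proof}

\subsection{The number of solutions in the separable case}\label{3.2}
From now on the curvatures are diagonal and satisfy Assumption 1. The diagonal entries of $A(\lambda)$ are $a_j(\lambda)=\delta_j+\sum_i\lambda_i\theta_i^j$. Let $\mathcal A$ be the arrangement of the distinct hyperplanes $\{a_j=0\}$ in $\R^m$, given by affine equations $\ell_1=0,\dots,\ell_k=0$. The number $R$ of Sect.~\ref{sec1} is its number of regions. The curvatures are \emph{in general position} if any $m$ of the $n$ equations $a_j=0$ have exactly one common solution and no $m+1$ of them have one.

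No $a_j$ vanishes identically on the irreducible variety $I$. For generic $p$, all solutions therefore satisfy
\begin{equation}\label{y}
a_j(\lambda)\ne0,\qquad y_j=-\frac{\alpha_j+(B^T\lambda)_j}{2a_j(\lambda)},\qquad j=1,\dots,n .
\end{equation}

\begin{proposition}\label{lower}
If the matrix $(\theta_i^j)$ has rank $m$, then $d\ge R$. If the curvatures are in general position, then $d=2^m\binom nm$.
\end{proposition}
\begin{proof}
For $B=0$, substituting \eqref{y} into $L$ gives, up to a constant,
\[
\Phi(\lambda)=\sigma^T\lambda+\sum_{j=1}^k\frac{c_j}{\ell_j(\lambda)},
\]
and every $c\in\C^k$ arises from some $\alpha\in\C^n$. For any real arrangement $\mathcal A$, let $\nu(\mathcal A)$ be the number of nondegenerate complex critical points of such a function for generic $(c,\sigma)$. By persistence, no choice of $(c,\sigma)$ gives more. In dimension zero, $\nu=1$. Nondegenerate critical points give nonsingular solutions of \eqref{K}, so $d\ge\nu(\mathcal A)$.

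Choose $\Pi\in\mathcal A$. Let $\mathcal A'=\mathcal A\setminus\{\Pi\}$, and let $\mathcal A''$ be the arrangement induced on $\Pi$. We claim that
\begin{equation}\label{rec}
\nu(\mathcal A)\ge\nu(\mathcal A')+2\nu(\mathcal A'').
\end{equation}
Take affine coordinates $(t,x)$ with $\Pi=\{t=0\}$ and a generic function $\Psi$ of the above form for $\mathcal A'$. Since $\sigma$ is generic, $\Psi$ has no critical point on $\Pi$. Its restriction to $\Pi$ is, up to a constant, a generic function for $\mathcal A''$. At each nondegenerate critical point $x_0$ of the restriction, $\gamma=\partial_t\Psi(0,x_0)\ne0$.

For small $\varepsilon\ne0$, the function $\Psi+\varepsilon^2/t$ retains $\nu(\mathcal A')$ nondegenerate critical points away from $\Pi$. With $t=\varepsilon\tau$, its critical equations become
\[
\partial_t\Psi(\varepsilon\tau,x)=\tau^{-2},\qquad\nabla_x\Psi(\varepsilon\tau,x)=0 .
\]
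At $\varepsilon=0$ they have the nonsingular solutions $(\pm\gamma^{-1/2},x_0)$. These persist, which proves \eqref{rec}.

We now show by induction that $\nu(\mathcal A)\ge R(\mathcal A)$ whenever the normals of $\mathcal A$ span the space. We have $R(\mathcal A)=R(\mathcal A')+R(\mathcal A'')$, and the normals of $\mathcal A''$ span as well. If those of $\mathcal A'$ span, \eqref{rec} gives the claim. If not, some direction is parallel to all of $\mathcal A'$ and transversal to $\Pi$. Then $R(\mathcal A')=R(\mathcal A'')$, and \eqref{rec} gives $\nu(\mathcal A)\ge2R(\mathcal A'')=R(\mathcal A)$.

In general position, \eqref{rec} and Pascal's rule give $\nu(\mathcal A)\ge2^m\binom nm$ by induction, the cases $m=0$ and $n<m$ being trivial. Proposition~\ref{count} gives the reverse inequality.
\end{proof}

For the upper bound we recall a classical count. A \emph{circuit} is a minimal set of indices whose hyperplanes have a common point and whose $\ell_j$ are linearly dependent. Removing its least index gives a \emph{broken circuit}. An \emph{nbc set} is a set of indices, possibly empty, whose hyperplanes have a common point and which contains no broken circuit. The number of nbc sets equals $R$ \cite[Chapters 2 and 3]{OT}. The reduction of monomials below is the usual broken-circuit reduction, cf.\ \cite{PS}.

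\begin{proposition}\label{upper}
For all diagonal curvatures, $d\le4^mR$.
\end{proposition}
\begin{proof}
Let $\Gamma=\{(\lambda,v)\in\C^{m+k}:v_j\ell_j(\lambda)=1\text{ for all }j\}$, an irreducible variety of dimension $m$. By \eqref{y}, each $y_j$ is a polynomial of degree at most two on $\Gamma$. The $d$ solutions thus correspond to the common zeros on $\Gamma$ of $m$ polynomials of degree at most four, and B\'ezout's inequality gives $d\le4^m\deg\Gamma$.

Let $U_t$ be the space of functions on $\Gamma$ given by polynomials of degree at most $t$. Then $\dim U_t\sim(\deg\Gamma)\,t^m/m!$, so it suffices to prove $\dim U_t\le R\binom{t+m}m$.

Consider a monomial in $v$ with support $J$. If the hyperplanes in $J$ have no common point, there is a relation $\sum_{j\in J}c_j\ell_j=1$, and multiplying by it lowers the degree. If $J$ contains the broken circuit of a circuit $C$, multiply the relation $\sum_{j\in C}c_j\ell_j=0$ by $\prod_{j\in C}v_j$. The result expresses our monomial through monomials of the same degree with a smaller sum of indices. Repeating these steps, we write every monomial in $v$ as a combination of monomials of no larger degree supported on nbc sets.

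For each nbc set $J$, complete $(\ell_j)_{j\in J}$ to affine coordinates on $\C^m$ by a list $x^J$ of $m-|J|$ functions. Take a monomial in $v$ with support $J$ times a polynomial in $\lambda$, and expand the polynomial in these coordinates. A term containing some $\ell_j$ with $j\in J$ drops in degree, since $v_j\ell_j=1$. Every other term is a monomial in the $m$ functions $(v_j)_{j\in J}$ and $x^J$. By induction on $t$, such monomials of degree at most $t$ span $U_t$. There are $\binom{t+m}m$ of them for each of the $R$ sets $J$.
\end{proof}

\subsection{The size of the subproblems}\label{3.3}
Let $m<n$ and $[n]=\{1,\dots,n\}$. For $S\subset[m]$ and $F\subset[n]$ with $|S|\le|F|$, let $d(S,F)$ be the number $d$ for the curvatures restricted to the constraints in $S$ and the variables in $F$. We set $d(\emptyset,F)=1$ and
\[
d^*=\max_{S\subset[m]}d(S,[n]).
\]

\begin{proposition}\label{dstar}
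We have $R\le d^*\le4^mR$. For curvatures in general position and $m\le2n/3$, we have $d^*=2^m\binom nm$. If the data of an instance satisfying Assumption 2 lie in a field $K$, then $[K(y^*):K]\le d^*$.
\end{proposition}
\begin{proof}
Dropping constraints creates no new sign patterns, and it loses none if $S$ indexes a basis of the rows of $(\theta_i^j)$. So the first claim follows from Propositions~\ref{lower} and~\ref{upper}. The second follows from Propositions~\ref{count} and~\ref{lower}, since $2^s\binom ns$ is increasing for $s\le2n/3$.

Let $F=\{j:l_j<y_j^*<u_j\}$. The proof of Proposition~\ref{call} gives $[K(y^*):K]\le d(S,F)$ for some $S$. For generic data on $(S,F)$, no $a_j$ with $j\in[n]$ vanishes at a solution. Extend the data and the solutions by zeros in the variables outside $F$. This appends a nonsingular diagonal block to $H$, so $d(S,F)\le d(S,[n])\le d^*$.
\end{proof}

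The next result applies to individual instances and allows more operations than an $N$-method has.

\begin{theorem}\label{obstruction}
Let $K_0\subset\R$ be a countable field containing the curvatures and the box. Let the real linear data $p$ satisfy Assumption 2 and be algebraically independent over $K_0$; the latter excludes only a set of measure zero. Put
\[
S=\{i:g_i(y^*)=0\},\qquad F=\{j:l_j<y_j^*<u_j\},
\]
and suppose that $|S|<|F|$ and $d=d(S,F)\ge5$. Then neither $f(y^*)$ nor any $y_j^*$ with $j\in F$ can be obtained from $K_0(p)$ by finitely many operations of the following kinds:
\begin{itemize}
\item[\rm(a)] arithmetic operations and radicals of any order;
\item[\rm(b)] taking roots of polynomials of degree less than $d$;
\item[\rm(c)] solving problems as in Proposition~\ref{call} with $D(N,k)<d$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix the variables outside $F$ at their optimal values, which lie in $K_0$. Then $y_F^*$ and the multipliers of $S$ solve the system \eqref{K} for $(S,F)$. Its linear data $p'$ are part of an affine coordinate system for $p$ over $K_0$. So $p'$ is algebraically independent over $K_0$, and $K=K_0(p)$ is purely transcendental over $K_0(p')$.

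Let $\Lambda$ be generated over $K$ by all $d$ solutions. By Proposition~\ref{harris} and Theorem~\ref{galois}, $\mathrm{Gal}(\Lambda/K)=\Sym_d$. Since $d>2$, condition \eqref{NP} holds for $(S,F)$. By Proposition~\ref{double}, the solutions differ in each $y_j$, $j\in F$, and in the value of $f$. The alternating group $\Alt_d$ is transitive, so it fixes none of the numbers in the statement.

By Proposition~\ref{call} and the primitive element theorem, an operation (c) adjoins a root of a polynomial of degree less than $d$. Passing to splitting fields, all computed numbers lie at the top of a finite tower $K=E_0\subset E_1\subset\dots\subset E_t$. Each step is Galois, with a group that is solvable or has order at most $(d-1)!$.

Let $\mathcal G_i=\mathrm{Gal}(\Lambda E_i/E_i)\subset\Sym_d$. Then $\mathcal G_{i+1}$ is normal in $\mathcal G_i$, and $\mathcal G_i/\mathcal G_{i+1}$ is a quotient of $\mathrm{Gal}(E_{i+1}/E_i)$. If $\mathcal G_i$ contained the simple group $\Alt_d$ and $\mathcal G_{i+1}$ did not, then $\Alt_d$ would embed in this quotient. That is impossible, as $\Alt_d$ is not solvable and $d!/2>(d-1)!$. Hence $\Alt_d\subset\mathcal G_t$, so $\Alt_d$ fixes every element of $\Lambda\cap E_t$. None of the numbers in the statement lies in $E_t$.
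\end{proof}

The matching method is Algorithm~\ref{alg}. It only serves to show that the size in Theorem~\ref{obstruction} is of the right order, and we claim no bound on its running time.

\begin{algorithm}[htbp]
\caption{for \eqref{P}, with one call to (SQPQC1)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: the data of \eqref{P}. Let $K$ be the field they generate.
\State Enumerate all $(e,c,s,T)$ with $e\le d^*$, positive $c,s\in K^e$ and $T\in K^{n\times e}$, by listing rational expressions in the data.
\State Stop at the first tuple for which $T$ maps the optimal solution of \eqref{T} to that of \eqref{P}. Test this by quantifier elimination.
\State Call the solver once to obtain the optimal solution $x^*$ of \eqref{T}.
\State \textbf{Output}: $y^*=Tx^*$.
\end{algorithmic}
\end{algorithm}

We can now answer the question of Sect.~\ref{sec1}.

\begin{theorem}\label{main}
Fix $1\le m<n$, curvatures satisfying Assumption 1, and a box with $l<u$. Suppose that $d^*\ge5$. Then
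\[
d^*/2\le N^*\le d^*,\qquad\text{and hence}\qquad R/2\le N^*\le4^mR .
\]
For curvatures in general position and $m\le2n/3$,
\[
2^{m-1}\binom nm\le N^*\le2^m\binom nm .
\]
The upper bounds are achieved with one call. There is a nonempty open set of linear data satisfying Assumption 2 on which every $N$-method with $2N<d^*$ fails almost everywhere.
\end{theorem}
\begin{proof}
By Proposition~\ref{dstar}, $E=K(y^*)$ has degree $e\le d^*$ over the field $K$ of the data. By Proposition~\ref{universal}, the tuple sought in Algorithm~\ref{alg} exists. The test in line 3 is a first-order statement over the reals in the data and the tuple. By Tarski's theorem, it can be decided with finitely many arithmetic operations and comparisons \cite{BPR}. So the algorithm stops and returns $y^*$.

For the lower bound, choose $S$ with $d(S,[n])=d^*$. Take $\bar y\in(l,u)$, and choose $B$ so that $G$ has rank $m$ at $\bar y$. Choose $\sigma$ so that $g_i(\bar y)=0$ for $i\in S$ and $g_i(\bar y)=-1$ otherwise. Finally, choose $\alpha$ so that $\nabla f(\bar y)+\sum_{i\in S}\nabla g_i(\bar y)=0$. Then $\bar y$ is optimal. Assumption 2 holds because some direction decreases all $g_i$ at $\bar y$.

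This KKT point is nonsingular and has positive multipliers on $S$. By the implicit function theorem, all nearby instances have the same active set $S$ and have $F=[n]$. Given an $N$-method with $2N<d^*$, include its constants in $K_0$. Theorem~\ref{obstruction} shows that it cannot output $y^*$ for almost all of these instances. The remaining bounds follow from Proposition~\ref{dstar}.
\end{proof}

If $d^*\le4$, then $y^*$ is always expressible in radicals, and Algorithm~\ref{alg} needs at most four variables.

The obstruction does not depend on transcendental data. Suppose that the curvatures, the box and the constants of the method are rational. By Hilbert's irreducibility theorem, the rational points $p$ at which the Galois group remains $\Sym_{d^*}$ are dense in $\R^M$ \cite[Chapter 9]{Lang}. The proof of Theorem~\ref{obstruction} then applies to a dense set of rational instances in the open set above.

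\section{Examples}\label{sec4}
\paragraph{Random instances.}
The generator in \cite{LWLDF} draws the curvatures and the linear data from a distribution with a density. With probability one, $d(S,F)=2^{|S|}\binom{|F|}{|S|}$ for all $S,F$, and the independence hypothesis of Theorem~\ref{obstruction} holds. Table~\ref{tab} evaluates Theorem~\ref{main} at a dimension used there. For $m=1$ the problem is its own subproblem, so the bound $d^*/2$ is attained. A second constraint raises the required size from $n$ to at least $n(n-1)$.

\begin{table}[htbp]
\caption{Rounded bounds on $N^*$ for $n=50000$ and curvatures in general position.}\label{tab}
\centering
\begin{tabular}{ccc}
\toprule
$m$&Necessary size&Sufficient size\\
\midrule
1&$5.0\times10^4$&$5.0\times10^4$\\
2&$2.5\times10^9$&$5.0\times10^9$\\
3&$8.3\times10^{13}$&$1.7\times10^{14}$\\
5&$4.2\times10^{22}$&$8.3\times10^{22}$\\
10&$1.4\times10^{43}$&$2.8\times10^{43}$\\
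\bottomrule
\end{tabular}
\end{table}

\paragraph{Block structure.}
Split the variables into $m$ blocks of size $n/m\ge3$. Let $\Theta_i$ be positive on block $i$ and zero elsewhere, with distinct ratios $\delta_j/\theta_i^j$ within the block. Then $R=(n/m+1)^m$. If each $\beta_i$ is also supported on block $i$, then $m$ calls of size $n/m$ solve the problem. For general $\beta_i$, the size must be at least $\frac12(n/m+1)^m$. Coupling through the linear terms alone is thus enough to destroy the reduction.

\paragraph{Larger blocks of constraints.}
Assume general position, $m\le2n/3$ and $d^*\ge5$. Suppose that the subproblems may be nonseparable, with $k$ quadratic constraints and any number of linear ones. Theorem~\ref{obstruction} requires $D(N,k)\ge2^m\binom nm$. Since $D(N,k)\le(2N)^k$, this gives $N=\Omega(n^{m/k})$ for fixed $m$. Since $D(n,m-1)<2^m\binom nm$, even subproblems with $n$ variables and $m-1$ quadratic constraints do not give a finite method.

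\paragraph{Eigenvalue methods.}
By part (b) of Theorem~\ref{obstruction}, under the same assumptions, any finite reduction to eigenvalue problems needs a matrix or regular pencil of order at least $2^m\binom nm$. The box is inactive on the hard instances, and the constraints can be taken to be ellipsoids. So the order $2n$ in \cite{AINT} is the least possible for $n\ge3$, and the order $O(n^2)$ in \cite{SNTI} is optimal up to a constant factor.

\section{Conclusion}\label{sec5}
We have determined, within a factor of two, how large single-constraint subproblems must be if finitely many of them are to solve \eqref{P} exactly. One subproblem of size $d^*$ suffices, and no finite number of size below $d^*/2$ does. For curvatures in general position and $2\le m\le2n/3$, the passage to the limit in \cite{LWLDF} therefore cannot be removed by any choice of subproblems of the original size. These results concern exact termination and place no limit on the speed of approximate methods.

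Two questions remain open. The first is to close the factor of two for $m\ge2$. The second is to find the right size for subproblems with $2\le k<m$ constraints, which our bounds place between the orders $n^{m/k}$ and $n^m$ for fixed $m$.

\begin{thebibliography}{99}
\bibitem{AINT} S. Adachi, S. Iwata, Y. Nakatsukasa and A. Takeda, Solving the trust-region subproblem by a generalized eigenvalue problem, \emph{SIAM J. Optim.} 27 (2017) 269--291.
\bibitem{Bajaj} C. Bajaj, The algebraic degree of geometric optimization problems, \emph{Discrete Comput. Geom.} 3 (1988) 177--191.
\bibitem{BDEG} M.J. Bannister, W.E. Devanny, D. Eppstein and M.T. Goodrich, The Galois complexity of graph drawing, \emph{J. Graph Algorithms Appl.} 19 (2015) 619--656.
\bibitem{BCW} H. Bass, E.H. Connell and D. Wright, The Jacobian conjecture: reduction of degree and formal expansion of the inverse, \emph{Bull. Amer. Math. Soc.} 7 (1982) 287--330.
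\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, Berlin, 2006.
\bibitem{CLM} B. Cui, H. Li and X. Miao, Extending Tardos's theorem to separable convex quadratic programming, arXiv:2610.07465, 2026.
\bibitem{Esterov} A. Esterov, Galois theory for general systems of polynomial equations, \emph{Compos. Math.} 155 (2019) 229--245.
\bibitem{Fiedler} M. Fiedler, Expressing a polynomial as the characteristic polynomial of a symmetric matrix, \emph{Linear Algebra Appl.} 141 (1990) 265--270.
\bibitem{Harris} J. Harris, Galois groups of enumerative problems, \emph{Duke Math. J.} 46 (1979) 685--724.
\bibitem{Lang} S. Lang, \emph{Fundamentals of Diophantine Geometry}, Springer, New York, 1983.
\bibitem{LWLDF} S. Li, J. Wu, C. Lu, Z. Deng and S.-C. Fang, An efficient solution method for solving convex separable quadratic optimization problems, arXiv:2510.11554, 2025.
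\bibitem{MT} N. Megiddo and A. Tamir, Linear time algorithms for some separable quadratic programming problems, \emph{Oper. Res. Lett.} 13 (1993) 203--211.
\bibitem{NR} J. Nie and K. Ranestad, Algebraic degree of polynomial optimization, \emph{SIAM J. Optim.} 20 (2009) 485--502.
\bibitem{OT} P. Orlik and H. Terao, \emph{Arrangements of Hyperplanes}, Springer, Berlin, 1992.
\bibitem{PS} N. Proudfoot and D. Speyer, A broken circuit ring, \emph{Beitr\"age Algebra Geom.} 47 (2006) 161--166.
\bibitem{SNTI} S. Sakaue, Y. Nakatsukasa, A. Takeda and S. Iwata, Solving generalized CDT problems via two-parameter eigenvalues, \emph{SIAM J. Optim.} 26 (2016) 1669--1694.
\end{thebibliography}
\end{document}
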